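# Which Surrogates Have a Monte Carlo EM? One Moment of Noise per Derivative of the Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The MISSO scheme of Karimi and Moulines minimizes a finite sum through Monte Carlo approximations of majorizing surrogates. It contains the incremental Monte Carlo EM algorithm as a special case. We ask the converse question: given the surrogates, is there a missing-data model that produces them exactly and whose Monte Carlo E-step is accurate enough for MISSO? The answer is governed by the smoothness of the gap between surrogate and objective. For $q\ge2$ and in any dimension, every nondegenerate gap of Hölder smoothness $s$ comes from a model whose simulated gradient has bounded $q$-th moments if and only if $s>q$. Hence the fluctuation assumption of MISSO can always be met when $s>2$. It can be impossible to meet for a gap that only has a Lipschitz gradient, and even an infinitely differentiable gap can exclude sub-exponential noise. We apply these results to the quadratic surrogates of variational inference and to power regularization.

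## 1 Introduction

Consider the problem
$$\min_{\theta\in\Theta}\ \sum_{i=1}^N f_i(\theta),\qquad \Theta\subset\mathbb R^d. \tag{1}$$
A Majorization-Minimization (MM) method replaces $f_i$ by an upper bound $f_{i,\theta}$ that is tight at the current point $\theta$ [Lange et al., 2000]. The incremental version, MISO [Mairal, 2015], refreshes a few of these bounds at each iteration. MISSO [Karimi and Moulines] treats bounds given by integrals,
$$f_{i,\theta}(\vartheta)=\int r_{i,\theta}(z,\vartheta)\,p_i(z,\theta)\,\mu_i(dz), \tag{2}$$
and replaces each integral by an average over $M$ draws. Its assumption M3 requires the resulting errors, in value and in gradient, to be uniformly of order $M^{-1/2}$. Non-asymptotic rates were later obtained in [Karimi et al., 2022].

Two examples motivate MISSO. The first is the incremental EM algorithm [Neal and Hinton, 1998] with a simulated E-step [Wei and Tanner, 1990], for which $r_{i,\theta}$ is a log-likelihood ratio. The second is variational inference with quadratic surrogates, which do not come from an E-step. One may wonder whether the first example already contains the surrogates of the second, and those of the general scheme, *with M3 preserved*.

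Without the Monte Carlo requirement, the question whether an MM algorithm is an EM algorithm goes back to [Meng, 2000]. For surrogates, it amounts to writing the gap $f_{i,\theta}(\vartheta)-f_i(\vartheta)$ as a Kullback-Leibler (KL) divergence. Latent variables have been found for particular bounds, such as those of Bradley-Terry models [Caron and Doucet, 2012] and of logistic regression [Durante and Rigon, 2019]. Exponential families give the Bregman divergences of log-Laplace transforms [Banerjee et al., 2005]. Gaussian mean families give squared Hilbert distances, which were characterized in [Schoenberg, 1938].

The closest general result we know is in information geometry. By [Lê, 2007], any metric and symmetric 3-tensor on a compact manifold are the Fisher metric and Amari-Chentsov tensor of a model on a finite set. These tensors describe a divergence up to third order on the diagonal. An MM step takes finite jumps, so it depends on the gap away from the diagonal as well.

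In this paper we match the whole gap and determine how much Monte Carlo noise this costs. Theorem 1 shows that a nondegenerate gap of smoothness $s>q\ge2$ is exactly the KL divergence of a differentiable model whose score has $q$ moments, and that this model satisfies M3. Theorem 2 shows that the conclusion fails at $s=q$, for every real $q\ge2$. It also shows that finite latent spaces, which suffice in Lê's theorem, do not suffice even for $C^\infty$ gaps.

The construction borrows the idea of staged corrections with smoothing from [Nash, 1954, 1956]. The obstruction is a nonlinear discrete inequality in the spirit of [Gårding, 1953]. Its proof uses the interpolation argument of [Nirenberg, 1959]; see [Lions and Villani, 1995] for related estimates on roots of densities.

## 2 Missing-data representations of surrogate functions

Let $\Theta$ be compact and convex with nonempty interior, and let $\mathcal T$ be an open neighborhood of $\Theta$. The terms of (1) are treated separately, so we drop the index $i$. We assume that $f$ is continuously differentiable on $\mathcal T$ and define the gap
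$$D(\theta,\vartheta)\triangleq f_\theta(\vartheta)-f(\vartheta).$$

**Definition 1.** (Hölder classes) Let $n$ be the largest integer strictly below $s$. A function is in $\mathcal H^s$ if it is $n$ times differentiable and its $n$-th derivative is locally Hölder of exponent $s-n$. In particular, $\mathcal H^2$ consists of the functions with locally Lipschitz gradient.

**G 1.** *There is $\kappa>0$ such that $D(\theta,\theta)=0$ and $D(\theta,\vartheta)\ge\kappa|\vartheta-\theta|^2$ for all $\theta,\vartheta\in\mathcal T$.*

**G 2($s$).** *The gap $D$ is in $\mathcal H^s$ on $\mathcal T\times\mathcal T$.*

Some condition like G1 is needed. The KL divergence dominates the squared Hellinger distance, so a model with divergence $|\vartheta-\theta|^4$ would have to be constant, which is absurd.

**Definition 2.** (EM representation) Let $p(z,\theta)$ be jointly measurable positive probability densities on a $\sigma$-finite space $(\mathsf Z,\mu)$. Suppose that $\ell(z,\cdot)\triangleq\log p(z,\cdot)$ is continuously differentiable near $\Theta$ for every $z$. Write $\mathbb E_\theta$ for the expectation under $p(\cdot,\theta)$. The family is an EM representation of $D$ if
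$$D(\theta,\vartheta)=\mathbb E_\theta[\ell(z,\theta)-\ell(z,\vartheta)]\qquad\text{for all }\theta,\vartheta\in\Theta. \tag{3}$$
Its noise moments are
$$V_q\triangleq\sup_{\theta,\vartheta\in\Theta}\mathbb E_\theta|\nabla\ell(z,\vartheta)|^q .$$

Given a representation, take $c(z,\theta)=e^{-f(\theta)}p(z,\theta)$ as the complete likelihood. The incomplete likelihood is $e^{-f}$, and (3) says that (2) holds with the EM integrand
$$r_\theta(z,\vartheta)=\log\frac{p(z,\theta)}{c(z,\vartheta)}=f(\vartheta)+\ell(z,\theta)-\ell(z,\vartheta). \tag{4}$$
Thus MISO and the incremental EM algorithm of this model have the same surrogates and the same iterates. The random part of the simulated gradient $\nabla r_\theta$ is $-\nabla\ell(z,\vartheta)$.

We use independent draws $z^1,\dots,z^M$ throughout, and set
$$C(g)\triangleq\sup_{\theta\in\Theta}\sup_{M\ge1}M^{-1/2}\,\mathbb E_\theta\sup_{\vartheta\in\Theta}\Big|\sum_{m=1}^M\big\{g(z^m,\vartheta)-\mathbb E_\theta g(z,\vartheta)\big\}\Big|.$$
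The fluctuation assumption of [Karimi and Moulines] is then the following.

**M 3.** *For all $\theta'\in\Theta$, both $C(r_{\theta'})$ and $C(\nabla r_{\theta'})$ are finite.*

### 2.1 Construction of a representation with $q$ moments

Let $G(u)=\sqrt{1+|u|^2}-1$, which we also view as the gap $G(\vartheta-\theta)$. Its derivatives of positive order are bounded, and
$$\tfrac13\min(|u|^2,|u|)\le G(u)\le\tfrac12|u|^2,\qquad G(tu)\le t^2G(u)\quad(t\ge1). \tag{5}$$
We first represent a smooth gap approximately, by its own Gibbs distribution at a low temperature.

**Lemma 1.** *Let $n\ge2$. Let $\Phi\in C^\infty(\mathbb R^{2d})$ vanish on the diagonal and satisfy $\Phi\ge\kappa G$, with derivatives of orders $1,\dots,n+3$ bounded by $\Lambda$. For $0<\epsilon\le1$, define densities on $\mathbb R^d$ by*
$$\pi(x,\theta)\propto\exp\{-\Phi(x,\theta)/\epsilon\},$$
*and set $K_\pi(\theta,\vartheta)=\mathrm{KL}(\pi(\cdot,\theta)\,\|\,\pi(\cdot,\vartheta))$. There is $C=C(d,n,\kappa,\Lambda)$ such that:*

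(i) *the derivatives of $\Phi-\epsilon K_\pi$ of orders $0,\dots,n+1$ are bounded by $C\sqrt\epsilon$;*

(ii) *the first two derivatives of $\log\pi(x,\cdot)$ are bounded by $C\epsilon^{-2}$.*

*Proof.* See Appendix A.1. □

The error is then passed on to a finer scale. For noninteger $s>2$ and $n=\lfloor s\rfloor$, put
$$\|R\|_s=\sum_{i=0}^n\|\nabla^iR\|_\infty+[\nabla^nR]_{s-n},$$
where the bracket is the Hölder seminorm on $\mathbb R^{2d}$. Let $\mathcal B$ be the space of functions of finite norm that vanish, together with their gradient, on the diagonal. Define
$$\mathcal D(\kappa,A)=\{G+R:\ R\in\mathcal B,\ \|R\|_s\le A,\ G+R\ge\kappa G\}.$$

**Lemma 2.** *Let $2<\beta<s$ with $s$ noninteger, $0<\kappa\le1/2$ and $A>0$. There are $\lambda\ge2$, $\epsilon\in(0,1/2]$ and $B<\infty$ such that every $D\in\mathcal D(\kappa,A)$ can be written as*
$$D(\theta,\vartheta)=\epsilon K_\pi(\theta,\vartheta)+\lambda^{-\beta}D'(\lambda\theta,\lambda\vartheta). \tag{6}$$
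*Here $D'\in\mathcal D(\kappa,A)$, and $\pi$ is a family of positive densities on $\mathbb R^d$ such that the first two derivatives of $\log\pi(x,\cdot)$ are bounded by $B$.*

*Proof.* See Appendix A.2. □

Since $D'$ lies in the same class as $D$, the step can be repeated with the same constants. This produces families $\pi_0,\pi_1,\dots$, which we combine as follows.

---
**Algorithm 1** One draw from $p(\cdot,\theta)$

1. Choose the level $j\ge0$ with probability $\epsilon\lambda^{-j\beta}$. With the remaining probability, return a fixed point $\dagger$.
2. Draw $x$ from $\pi_j(\cdot,\lambda^j\theta)$ and return $z=(j,x)$.
---

Level $j$ has a score of size at most $B\lambda^j$, which gives moments of every order below $\beta$.

**Theorem 1.** *Assume G1 and G2($s$), and let $2\le q<s$. Then $D$ has an EM representation on a Borel subset of $\mathbb R^{d+1}$ such that:*

(i) *for some $\gamma\in(0,1]$ and some function $F$ with $\sup_\theta\mathbb E_\theta F^q<\infty$,*
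$$|\nabla\ell(z,\vartheta)|\le F(z),\qquad|\nabla\ell(z,\vartheta)-\nabla\ell(z,\vartheta')|\le F(z)|\vartheta-\vartheta'|^\gamma,$$
*and in particular $V_q<\infty$;*

(ii) *M3 holds.*

*Proof.* See Appendix A.3. □

**Remark 1.** The theorem reproduces the exact surrogates of a MISSO scheme, but not the law of their original simulation errors. That law cannot be prescribed. Whenever the Fisher information identity holds, the covariance of $\nabla\ell(z,\theta)$ under $p(\cdot,\theta)$ is forced to equal $\nabla_\vartheta^2D(\theta,\theta)$.

### 2.2 Optimality of the number of moments

A squared Hilbert distance is conditionally negative definite [Schoenberg, 1938]. We show that a KL divergence with $q$ noise moments keeps part of this property at scale $h$, up to an error $o(h^q)$. Write $\delta x_n=x_{n+1}-x_n$.

**Lemma 3.** *Let $k\ge2$ be an integer and $\Psi(t)=\min(|t|^{2k},|t|)$. Let $(p_n)_{n\in\mathbb Z}$ be positive and summable, and suppose that $\ell_n=\log p_n$ has bounded increments. Then*
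$$\sum_n\delta^kp_n\,\delta^k\ell_n\ \ge\ -C_k\sum_n\sum_{|i|\le k}p_{n+i}\Psi(\delta\ell_n), \tag{7}$$
*where $C_k$ depends only on $k$.*

*Proof.* See Appendix A.4. □

For a function $\phi$ of one variable, put $\nu_a=(-1)^{k-a}\binom ka$ and
$$S_k(h)\triangleq\sum_{a,b=0}^k\nu_a\nu_b\,\phi((b-a)h)=\sum_{|m|\le k}(-1)^m\binom{2k}{k+m}\phi(mh). \tag{8}$$
For $k\ge2$, a quadratic term in $\phi$ contributes nothing to $S_k$.

**Proposition 1.** *Suppose that $\Theta$ contains the segment $\{\theta_0+tv:|t|\le1\}$, where $0<|v|\le1$, and that $D(\theta_0+tv,\theta_0+t'v)=\phi(t'-t)$ on it. Suppose that $D$ has an EM representation with $V_q<\infty$ for some $q\ge2$. Then, for every integer $k>q$:*

(i) *$S_k(h)\le C'_k(1+V_q)h^q$ for $0<h\le1/(2k)$, where $C'_k$ depends only on $k$;*

(ii) *$\limsup_{h\downarrow0}h^{-q}S_k(h)\le0$.*

*Proof.* See Appendix A.5. □

**Theorem 2.** *For every $d\ge1$ and every $\Theta$ as above:*

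(i) *for each real $q\ge2$, there is a gap satisfying G1 and G2($q$) that has no EM representation with $V_q<\infty$;*

(ii) *there is a gap satisfying G1, with globally Lipschitz gradient, that has no EM representation satisfying M3;*

(iii) *for each positive sequence $(m_q)$, there is a $C^\infty$ gap satisfying G1 for which every EM representation has $V_q\ge m_q$ for all integers $q\ge2$.*

*Proof.* See Appendix A.6. □

**Remark 2.** Part (ii) shows that the $L$-smoothness assumed in [Karimi and Moulines] is exactly the critical Hölder regularity for M3. For $q>2$, the obstruction in (i) concerns the noise alone, since Theorem 1 gives representations with any smaller moment. Taking $m_q=q^{2q}$ in (iii) excludes uniformly sub-exponential scores. It therefore excludes bounded scores and finite latent spaces.

## 3 Applications

### 3.1 Quadratic surrogates for variational inference

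The second example of [Karimi and Moulines] uses
$$f_\theta(\vartheta)=f(\theta)+\nabla f(\theta)^\top(\vartheta-\theta)+\tfrac L2|\vartheta-\theta|^2 .$$
The gap is the Bregman divergence of $\frac L2|\cdot|^2-f$. A natural exponential family with this log-partition function can exist only if $f$ is analytic.

Theorem 1 needs much less. Suppose that $\mathcal T$ is convex, that $f\in\mathcal H^{s+1}$ for some $s>2$, and that $\nabla^2f\preceq(L-2\kappa)\,\mathrm{Id}$ on $\mathcal T$. Then G2($s$) holds, and G1 follows from Taylor's formula. So MISO with these surrogates is an incremental EM algorithm whose Monte Carlo version satisfies M3.

For the Bayesian neural network in that paper, each $f_i$ is the Gaussian average of a function of at most linear growth, plus a Gaussian KL term. It is therefore $C^\infty$ where the variational variance is positive. On any compact convex set of such parameters, and for $L$ large enough, Theorem 1 applies for every finite $q$.

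### 3.2 Power regularization

Let $2<s<4$ and
$$f_\theta(\vartheta)=f(\vartheta)+|\vartheta-\theta|^2+|\vartheta-\theta|^s. \tag{9}$$
Given a representation, let $\hat f_\theta$ be the average of (4) over $M$ draws. We measure the reliability of the simulated E-step by
$$\varepsilon_M\triangleq\sup_{\theta,\vartheta\in\Theta}\mathbb P_\theta\big(|\nabla\hat f_\theta(\vartheta)-\nabla f_\theta(\vartheta)|>1\big).$$

**Corollary 1.** *For the surrogates (9):*

(i) *for $q\ge2$, an EM representation with $V_q<\infty$ exists if and only if $q<s$;*

(ii) *an EM representation with $\varepsilon_M=O(M^{-a})$ exists for every $a<s-1$, and for no $a>s-1$.*

*Proof.* See Appendix A.7. □

For instance, a quadratic plus cubic proximal term comes from a missing-data model with finite Monte Carlo variance. No choice of missing data gives it bounded third moments or exponentially small error probabilities.

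## 4 Conclusion

On a compact parameter set, every nondegenerate surrogate whose gap has smoothness above two is the exact surrogate of a Monte Carlo EM algorithm satisfying the fluctuation assumption of MISSO. Each further derivative of the gap buys one further moment of the noise, and in the worst case no more.

The models are built from the surrogates themselves, and we do not claim that they are cheap to simulate. Degenerate gaps, and a characterization of the individual gaps that admit $q$ moments, are not treated here.

## References

A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *J. Mach. Learn. Res.*, 6:1705–1749, 2005.

F. Caron and A. Doucet. Efficient Bayesian inference for generalized Bradley-Terry models. *J. Comput. Graph. Statist.*, 21:174–196, 2012. arXiv:1011.1761.

D. Durante and T. Rigon. Conditionally conjugate mean-field variational Bayes for logistic models. *Statist. Sci.*, 34:472–485, 2019.

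L. Gårding. Dirichlet's problem for linear elliptic partial differential equations. *Math. Scand.*, 1:55–72, 1953.

B. Karimi and E. Moulines. MISSO: Minimization by Incremental Stochastic Surrogate for large-scale nonconvex Optimization. Manuscript.

B. Karimi, H.-T. Wai, E. Moulines, and P. Li. Minimization by incremental stochastic surrogate optimization for large scale nonconvex problems. In *Algorithmic Learning Theory*, 2022.

K. Lange, D. R. Hunter, and I. Yang. Optimization transfer using surrogate objective functions. *J. Comput. Graph. Statist.*, 9:1–20, 2000.

H. V. Lê. Monotone invariants and embeddings of statistical manifolds. In *Advances in Deterministic and Stochastic Analysis*, pages 231–254. World Scientific, 2007. arXiv:math/0506163.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*, 321:1537–1541, 1995.

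J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 25:829–855, 2015.

X.-L. Meng. Discussion of "Optimization transfer using surrogate objective functions". *J. Comput. Graph. Statist.*, 9:35–43, 2000.

S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.*, 7:745–789, 1979.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63:20–63, 1956.

R. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, pages 355–368. Kluwer, 1998.

L. Nirenberg. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, 13:115–162, 1959.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

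A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

G. Wei and M. Tanner. A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Amer. Statist. Assoc.*, 85:699–704, 1990.

## A Proofs

### A.1 Proof of Lemma 1

The constants in this proof do not depend on $\epsilon$. Since $\Phi\ge0$ vanishes on the diagonal, so does its gradient. Writing $\nabla_1$ for the derivative in the first argument, we get
$$U(y,\theta)\triangleq\frac{\Phi(\theta+\sqrt\epsilon\,y,\theta)}{\epsilon}=\int_0^1(1-t)\,y^\top\nabla_1^2\Phi(\theta+t\sqrt\epsilon\,y,\theta)\,y\,dt .$$
Hence $|\nabla_\theta^iU|\le C|y|^2$ for $0\le i\le n+1$. By (5), we also have $U\ge\kappa G(y)$.

It follows that $Y(\theta)=\int e^{-U(y,\theta)}dy$ lies in $[1/C,C]$, and that its derivatives up to order $n+1$ are bounded by $C$. The probability density $g=e^{-U}/Y$ satisfies
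$$|\nabla_\theta^ig(y,\theta)|\le C(1+|y|)^{2i}e^{-\kappa G(y)},\qquad0\le i\le n+1. \tag{10}$$
Now $\log\pi(x,\theta)=-\Phi(x,\theta)/\epsilon-\log Y(\theta)-\frac d2\log\epsilon$, which proves (ii).

The substitution $x=\theta+\sqrt\epsilon\,y$ gives
$$(\epsilon K_\pi-\Phi)(\theta,\vartheta)=\int g(y,\theta)\big\{\Phi(\theta+\sqrt\epsilon\,y,\vartheta)-\Phi(\theta,\vartheta)\big\}dy-\epsilon\int gU\,dy+\epsilon\log\frac{Y(\vartheta)}{Y(\theta)} .$$
The term in braces and its derivatives in $(\theta,\vartheta)$ up to order $n+1$ are bounded by $C\sqrt\epsilon\,|y|$. The Leibniz rule and (10) now give (i).

### A.2 Proof of Lemma 2

Write $D=G+R$ and $n=\lfloor s\rfloor\ge2$. By Taylor's formula and (5), every $T\in\mathcal B$ satisfies
$$|T|\le3\big(\|T\|_\infty+\|\nabla^2T\|_\infty\big)\,G. \tag{11}$$

*Smoothing within $\mathcal B$.* Use the coordinates $(\theta,u)$, where $u=\vartheta-\theta$. Fix a kernel in $C_c^\infty(\mathbb R^{2d})$ with integral one and vanishing moments of orders $1,\dots,n$. Let $R_h$ be the convolution of $R$ with this kernel at scale $h\le1$. Taylor's formula gives the standard bounds
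$$\|\nabla^i(R-R_h)\|_\infty\le CAh^{s-i}\quad(i\le n),\qquad\|\nabla^iR_h\|_\infty\le C_iAh^{s-i}\quad(i>n),$$
and $\|R_h\|_s\le CA$. Since $R(\theta,0)$ and $\nabla_uR(\theta,0)$ vanish identically, these bounds imply, for every $i\ge0$,
$$|\nabla_\theta^iR_h(\theta,0)|\le C_iAh^{s-i},\qquad|\nabla_\theta^i\nabla_uR_h(\theta,0)|\le C_iAh^{s-1-i}.$$

Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near the origin, and set
$$T_h(\theta,u)=\chi(u/h)\big\{R_h(\theta,0)+u^\top\nabla_uR_h(\theta,0)\big\}.$$
Then $\|\nabla^iT_h\|_\infty\le C_iAh^{s-i}$ for every $i$. The cases $i=n$ and $i=n+1$ give $[\nabla^nT_h]_{s-n}\le CA$.

The function $\tilde R=R_h-T_h$ belongs to $\mathcal B$. Each of its derivatives is bounded, uniformly over the class, in terms of $A$ and $h$. Moreover, with $C_0$ independent of $h$,
$$\sum_{i\le n}\|\nabla^i(R-\tilde R)\|_\infty\le C_0Ah^{s-n},\qquad[\nabla^n(R-\tilde R)]_{s-n}\le C_0A. \tag{12}$$

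*Decomposition.* Put $A'=\min(A,1/6)$. First choose $\lambda\ge2$ so that
$$\lambda^{2-\beta}\le\kappa/4,\qquad\lambda^{\beta-s}C_0A\le A'/3.$$
Then choose $h\le1$ so that
$$3C_0Ah^{s-n}\le\kappa/4,\qquad\lambda^\beta C_0Ah^{s-n}\le A'/3.$$
Define
$$\Phi=G+\tilde R-\lambda^{-\beta}G(\lambda\,\cdot)=D-(R-\tilde R)-\lambda^{-\beta}G(\lambda\,\cdot).$$
By (5), (11) and (12), $\Phi\ge\kappa G/2$. The function $\Phi$ is smooth and vanishes on the diagonal. Its derivatives of orders $1,\dots,n+3$ are bounded uniformly over $\mathcal D(\kappa,A)$.

Apply Lemma 1 and put $E=\Phi-\epsilon K_\pi$. Both $\Phi$ and $K_\pi$ attain their minimum value zero on the diagonal, so $E\in\mathcal B$, and $\|E\|_s\le C\sqrt\epsilon$. Choose $\epsilon\le1/2$, the same for the whole class, so that $\lambda^\beta\|E\|_s\le A'/3$. Lemma 1(ii) supplies $B$.

Finally, set
$$R'=\lambda^\beta(R-\tilde R+E)(\cdot/\lambda),\qquad D'=G+R'.$$
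Identity (6) holds by construction, and
$$\|R'\|_s\le\lambda^\beta C_0Ah^{s-n}+\lambda^{\beta-s}C_0A+\lambda^\beta\|E\|_s\le A'.$$
By (11), $D'\ge G/2\ge\kappa G$. Thus $D'\in\mathcal D(\kappa,A)$.

### A.3 Proof of Theorem 1

#### A.3.1 Proof of (i)

Decreasing $s$ and $\kappa$ if necessary, assume that $s>q$ is not an integer and that $\kappa\le1/2$. Fix $\beta\in(q,s)$.

Choose $\zeta\in C_c^\infty(\mathcal T\times\mathcal T)$ with values in $[0,1]$ and equal to one near $\Theta\times\Theta$. Then $D_0=G+\zeta(D-G)$ agrees with $D$ near $\Theta\times\Theta$. By G1, G2($s$) and (5), it belongs to $\mathcal D(\kappa,A)$ for some $A$.

Iterating Lemma 2 gives $D_J\in\mathcal D(\kappa,A)$ and families $\pi_j$ such that
$$D_0(\theta,\vartheta)=\sum_{j<J}w_jK_{\pi_j}(\lambda^j\theta,\lambda^j\vartheta)+\lambda^{-J\beta}D_J(\lambda^J\theta,\lambda^J\vartheta),\qquad w_j=\epsilon\lambda^{-j\beta}.$$
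By (5) and (11), the last term lies between $0$ and $(1+3A)\lambda^{J(2-\beta)}G(\vartheta-\theta)$, so it tends to zero. Also $\sum_jw_j\le2/3$.

Let $\mathsf Z=\{\dagger\}\cup(\mathbb N\times\mathbb R^d)$, with $\dagger=(-1,0)$. Equip it with unit mass at $\dagger$ and Lebesgue measure on each level. Define
$$p((j,x),\theta)=w_j\pi_j(x,\lambda^j\theta),\qquad p(\dagger,\theta)=1-\sum_jw_j .$$
The level probabilities do not depend on $\theta$. The KL divergence of this family is therefore
$$\sum_jw_jK_{\pi_j}(\lambda^j\theta,\lambda^j\vartheta)=D_0(\theta,\vartheta),$$
which proves (3).

On level $j$ we have $|\nabla\ell|\le B\lambda^j$ and $|\nabla^2\ell|\le B\lambda^{2j}$. Both bounds in (i) thus hold with $F(j,x)=2B\lambda^{j(1+\gamma)}$ and $F(\dagger)=0$. Choose $\gamma\in(0,1]$ with $q(1+\gamma)<\beta$. Then, for every $\theta$,
$$\mathbb E_\theta F^q=(2B)^q\epsilon\sum_j\lambda^{j(q(1+\gamma)-\beta)}<\infty.$$

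#### A.3.2 Proof of (ii)

We use the following consequence of [van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2]. Suppose that $|g(z,\vartheta)|\le F(z)$ and $|g(z,\vartheta)-g(z,\vartheta')|\le F(z)|\vartheta-\vartheta'|^\gamma$ on a bounded set $\Theta\subset\mathbb R^d$. Then, for i.i.d. draws,
$$M^{-1/2}\,\mathbb E\sup_{\vartheta\in\Theta}\Big|\sum_{m=1}^M\{g(z^m,\vartheta)-\mathbb Eg(z,\vartheta)\}\Big|\le C(\Theta,\gamma)\,(\mathbb EF^2)^{1/2}.$$
By (i), this applies to each coordinate of $\nabla\ell(z,\vartheta)$. With a constant multiple of $F$, it also applies to $\ell(z,\theta')-\ell(z,\vartheta)$. The term $f(\vartheta)$ in (4) disappears on centering, so M3 holds.

### A.4 Proof of Lemma 3

All constants depend only on $k$.

*Step 1: small increments.* Suppose that $|\delta\ell_n|\le1$ for all $n$, so that $p_{n+i}\le e^{|i|}p_n$. Define the finite quantities
$$Q_j=\Big(\sum_np_n|\delta^j\ell_n|^{2k/j}\Big)^{1/(2k)}\quad(1\le j\le k),\qquad Q=\max_{j\le k}Q_j,\qquad Q'=\max_{j<k}Q_j.$$
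We have $Q>0$, since a positive summable sequence is not constant. If $a_l\ge0$, $\sum_la_lj_l=2k$ and $|i_l|\le k$, Hölder's inequality gives
$$\sum_np_n\prod_l|\delta^{j_l}\ell_{n+i_l}|^{a_l}\le C\prod_lQ_{j_l}^{a_lj_l}. \tag{13}$$

For $x\in[0,1]^k$, put $L_n(x)=\prod_{l=1}^k(1+x_l\delta)\,\ell_n$. At a vertex with $a$ coordinates equal to one, this equals $\ell_{n+a}$. Hence
$$\delta^kp_n=\int_{[0,1]^k}\partial_1\cdots\partial_k\,e^{L_n}\,dx=\int_{[0,1]^k}e^{L_n}\sum_{\mathcal P}\prod_{I\in\mathcal P}\partial_IL_n\,dx,$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$. Here $e^{-k}p_n\le e^{L_n}\le e^kp_n$, and $\partial_IL_n$ is a convex combination of the numbers $\delta^{|I|}\ell_{n+i}$ with $0\le i\le k-|I|$.

The partition with one block contributes the factor $\delta^k\ell_n$. In every other partition, all blocks have size less than $k$. Multiplying by $\delta^k\ell_n$, summing over $n$ and using (13), we obtain
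$$\sum_n\delta^kp_n\,\delta^k\ell_n\ge e^{-k}Q_k^{2k}-CQ_k^k(Q')^k. \tag{14}$$

Next let $2\le j<k$ and $\rho=2k/j>2$. Put $x_n=\delta^{j-1}\ell_n$ and $y_n=\delta x_n$. Summation by parts and the bound $|\delta p_n|\le e\,p_n|\delta\ell_n|$ give
$$\begin{aligned}Q_j^{2k}&=-\sum_nx_{n+1}\,\delta\big(p|y|^{\rho-2}y\big)_n\\&\le C\sum_np_n|x_{n+1}|\Big\{|\delta\ell_n|\,|y_{n+1}|^{\rho-1}+\big(|y_n|^{\rho-2}+|y_{n+1}|^{\rho-2}\big)|\delta y_n|\Big\}.\end{aligned}$$
Each product has total order $j\rho=2k$, so (13) yields $Q_j^{2k}\le CQ_{j-1}Q^{2k-1}$. By induction on $j$,
$$Q'/Q\le C\,(Q_1/Q)^{(2k)^{-k}}.$$

If $Q_1/Q$ is below a small enough constant, then $Q=Q_k$ and the right side of (14) is nonnegative. Otherwise $Q\le CQ_1$, and that right side is at least $-CQ_1^{2k}$. In both cases,
$$\sum_n\delta^kp_n\,\delta^k\ell_n\ge-C\sum_np_n|\delta\ell_n|^{2k}. \tag{15}$$

*Step 2: general increments.* Let $W$ be the double sum on the right of (7). Set
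$$\tilde\ell_n=\max_m(\ell_m-|n-m|),\qquad\tilde p_n=e^{\tilde\ell_n}.$$
Then $\tilde p\ge p$, the sequence $\tilde p$ is summable, and $|\delta\tilde\ell|\le1$. So (15) applies to $\tilde p$.

Let $E=\{n:\tilde\ell_n>\ell_n\}$. For $n\in E$, take a maximizer $m$ nearest to $n$. Then $m\neq n$, and the neighbor $m'$ of $m$ in the direction of $n$ is not a maximizer. Hence $\ell_{m'}<\ell_m-1$. Thus $m$ is an endpoint of an increment with $\Psi\ge1$, and the sum of $p_m$ over all such endpoints is at most $W$. Since $\tilde p_n=p_me^{-|n-m|}$, we get $\sum_{n\in E}\tilde p_n\le CW$.

Call $n$ bad if $\{n,\dots,n+k\}$ meets $E$. Then $\sum_{n\text{ bad}}\tilde p_n\le CW$. If $n$ is not bad, then
$$\delta^k\tilde p_n\,\delta^k\tilde\ell_n=\delta^kp_n\,\delta^k\ell_n,\qquad\tilde p_n|\delta\tilde\ell_n|^{2k}=p_n\Psi(\delta\ell_n).$$
If $n$ is bad, the two left sides are at most $C\tilde p_n$ in absolute value. Moreover, since $|t|\le1+\Psi(t)$,
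$$|\delta^kp_n\,\delta^k\ell_n|\le C\tilde p_n+C\sum_{a=0}^k\sum_{b=0}^{k-1}p_{n+a}\Psi(\delta\ell_{n+b}).$$
The bad indices therefore contribute at most $CW$ to each sum, and (7) follows from (15).

### A.5 Proof of Proposition 1

Write $p_t$, $\ell_t$ and $\mathbb E_t$ for the objects at $\theta_0+tv$. Extend them to all real $t$ by keeping them constant beyond $\pm1$. Jensen's inequality gives
$$\mathbb E_{t'}|\ell_{t+h}-\ell_t|^q\le V_q|h|^q\qquad\text{for all }t,t',h. \tag{16}$$
In particular, $\bar D(t,t')\triangleq\mathrm{KL}(p_t\|p_{t'})\le(1+V_q)|t-t'|$. Constants depend only on $k$ unless stated otherwise.

#### A.5.1 Proof of (i)

Let $\chi_n\propto1/\cosh(n\sqrt h)$, normalized so that $\sum_n\chi_n=1$. Then $|\delta\log\chi_n|\le\sqrt h$, and
$$|\delta^k\chi_n\,\delta^k\log\chi_n|\le Ch^k\chi_n,\qquad\sum_{|n|>1/(4h)}\chi_n\le Ce^{-1/(4\sqrt h)}\le Ch^k. \tag{17}$$
Fix $|x|\le1/4$ and put $t_n=x+nh$. For each $z$, apply Lemma 3 to the sequence $\chi_np_{t_n}(z)$, and then integrate over $z$. The sums and integrals converge absolutely by (16).

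Since $\sum_b\nu_b=0$, the integral of the left side of (7) is
$$\sum_n\delta^k\chi_n\,\delta^k\log\chi_n-\sum_n\chi_n\sum_{a,b}\nu_a\nu_b\,\bar D\big(t_n,t_n+(b-a)h\big).$$
The inner sum equals $S_k(h)$ when $|t_n|\le1/2$, and it is always bounded by $C(1+V_q)$ in absolute value. By (17), the whole expression is $-S_k(h)+O((1+V_q)h^k)$.

For the right side of (7), define
$$e_h(t)=\sum_{|i|\le k}\mathbb E_{t+ih}\Psi(\ell_{t+h}-\ell_t).$$
Since $\Psi(y+y')\le4^k(\Psi(y)+\Psi(y'))$, the integral of that side is at least $-Ch^k-C\sum_n\chi_ne_h(t_n)$. Averaging over $x\in[-1/4,1/4]$ gives
$$S_k(h)\le C(1+V_q)h^k+C\int_{\mathbb R}e_h(t)\,dt. \tag{18}$$
The function $e_h$ vanishes outside $[-2,1]$. Since $\Psi(y)\le|y|^q$, (16) bounds it by $(2k+1)V_qh^q$. This proves (i).

#### A.5.2 Proof of (ii)

Since $k>q$, it suffices by (18) to show that $\int e_h=o(h^q)$. Fix $\eta\in(0,1/2)$ and put
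$$T(y)=\int_{\mathbb R}\mathbb P_t\big(|\ell_{t+y}-\ell_t|>\eta\big)\,dt.$$
We first show that $T(y)=o(|y|^q)$. Let $g_t=p_t^{1/q}$. On the event considered, $|g_{t+y}-g_t|\ge(1-e^{-\eta/q})g_t$. Hence, for every $z$,
$$|y|^{-q}\int_{\mathbb R}p_t\,\mathbf 1\{|\ell_{t+y}-\ell_t|>\eta\}\,dt\le C_{\eta,q}\int_{\mathbb R}|\partial_tg_t|^q\,dt\le C_{\eta,q}\int_{-1}^1p_t|\partial_t\ell_t|^q\,dt .$$
The last integral has $\mu$-integral at most $2V_q$. For each $z$, the left side vanishes for small $y$, because $t\mapsto\ell_t(z)$ is uniformly continuous. Dominated convergence gives $T(y)=o(|y|^q)$.

With $\Delta=\ell_{t+h}-\ell_t$, we have
$$\Psi(\Delta)\le(2\eta)^{2k-q}|\Delta|^q+|\Delta|\,\mathbf 1\{|\Delta|>2\eta\}.$$
If $|\Delta|>2\eta$, then $\ell_{t+ih}$ differs by more than $\eta$ from $\ell_t$ or from $\ell_{t+h}$. Hölder's inequality and (16) therefore give
$$\int\mathbb E_{t+ih}\big[|\Delta|\,\mathbf 1\{|\Delta|>2\eta\}\big]dt\le(3V_qh^q)^{1/q}\big\{T(-ih)+T((1-i)h)\big\}^{1-1/q}=o(h^q).$$
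Thus $\limsup_{h\downarrow0}h^{-q}\int e_h\le CV_q(2\eta)^{2k-q}$. Letting $\eta\to0$ completes the proof.

### A.6 Proof of Theorem 2

Choose a segment as in Proposition 1. Let $\psi\ge0$ be smooth, supported in $[3/2,5/2]$, with $\psi(2)=1$. We use the gaps
$$D(\theta,\vartheta)=|\vartheta-\theta|^2+\omega\Big(\frac{\langle\vartheta-\theta,v\rangle}{|v|^2}\Big),\qquad\omega(t)=\sum_ja_j\psi(t/h_j),$$
with $a_j>0$ and $h_j\downarrow0$. They satisfy G1, and $\phi(t)=|v|^2t^2+\omega(t)$.

Let $k\ge2$. Suppose that every scale after $h_j$ is at most $h_j/3$, and every scale before it is at least $kh_j$. Then among the points $mh_j$ with $|m|\le k$, the function $\omega$ is nonzero only at $2h_j$, where it equals $a_j$. By (8),
$$S_k(h_j)=\binom{2k}{k+2}a_j\ge a_j. \tag{19}$$

#### A.6.1 Proof of (i)

Take $k=\lfloor q\rfloor+1\ge3$, $h_j=k^{-j}$ and $a_j=h_j^q$ for $j\ge1$. The bumps have disjoint supports. Hence $|\omega^{(i)}(t)|\le C_it^{q-i}$ for $t>0$, while $\omega=0$ on $(-\infty,0]$. It follows that $\omega\in\mathcal H^q$, so G2($q$) holds. By (19), $h_j^{-q}S_k(h_j)\ge1$ for all $j$. Proposition 1(ii) then excludes $V_q<\infty$.

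#### A.6.2 Proof of (ii)

For $q=2$, the gap just constructed has a globally Lipschitz gradient. It remains to show that M3 implies $V_2<\infty$. Assume M3, so that $C_*=C(\nabla\ell)$ is finite.

Fix $\theta$. The case $M=1$ shows that $\sup_\vartheta|\nabla\ell-\mathbb E_\theta\nabla\ell|$ is integrable. Since $\nabla\ell(z,\cdot)$ is bounded on $\Theta$ for each $z$, the mean is bounded in $\vartheta$, and so $\sup_\vartheta|\nabla\ell|$ is integrable. We may therefore differentiate (3). This gives $\mathbb E_\theta\nabla\ell(z,\vartheta)=-\nabla_\vartheta D(\theta,\vartheta)$, which is bounded on $\Theta\times\Theta$.

Now let $Y$ be a coordinate of the difference of two independent copies of $\nabla\ell(z,\vartheta)$, and let $Y_m$ be independent copies of $Y$. By symmetry, for every $K>0$,
$$\mathbb E\Big|\sum_{m\le M}Y_m\mathbf 1\{|Y_m|\le K\}\Big|\le\mathbb E\Big|\sum_{m\le M}Y_m\Big|\le2C_*\sqrt M.$$
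The central limit theorem gives $\mathbb E[Y^2\mathbf 1\{|Y|\le K\}]\le2\pi C_*^2$. Letting $K\to\infty$ bounds the variances uniformly in $(\theta,\vartheta)$. Hence $V_2<\infty$.

#### A.6.3 Proof of (iii)

Index the bumps by the integers $q\ge2$. Choose $h_q$ recursively, starting from $h_1=1$, so that
$$h_q\le\frac{h_{q-1}}{2(q+1)},\qquad h_q^{-1}\ge C'_{q+1}(1+m_q),$$
and put $a_q=h_q^{q-1}$. The $i$-th derivative of the $q$-th bump is bounded by $C_ih_q^{q-1-i}$, which is summable in $q$. Thus $\omega\in C^\infty$.

Consider any EM representation and any integer $q\ge2$ with $V_q<\infty$. By (19) and Proposition 1(i) with $k=q+1$,
$$h_q^{q-1}\le S_{q+1}(h_q)\le C'_{q+1}(1+V_q)h_q^q .$$
This gives $V_q\ge m_q$.

### A.7 Proof of Corollary 1

#### A.7.1 Proof of (i)

The gap satisfies G1 and G2($s$), so Theorem 1 covers $q<s$. For $2<s<4$, scaling shows that
$$|t|^s=c_s\int_0^\infty\big(\cos\xi t-1+\tfrac12\xi^2t^2\big)\xi^{-1-s}d\xi,\qquad c_s>0.$$
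On a segment we have $\phi(t)=|v|^2t^2+|v|^s|t|^s$. Therefore
$$S_4(h)=c_s|v|^sh^s\int_0^\infty|e^{\mathrm i\xi}-1|^8\,\xi^{-1-s}d\xi ,$$
which is a positive multiple of $h^s$. Proposition 1(ii) gives $V_s=\infty$, and hence $V_q=\infty$ for all $q\ge s$.

#### A.7.2 Proof of (ii)

Put
$$X=\nabla r_\theta(z,\vartheta)-\nabla f_\theta(\vartheta)=-\nabla\ell(z,\vartheta)-\nabla_\vartheta D(\theta,\vartheta).$$
Let $\Sigma_M$ be the sum of $M$ independent copies $X_m$ of $X$.

Suppose that $a<s-1$. Apply Theorem 1 with $\max(2,a+1)<q<s$. Then $X$ is centered, by dominated convergence, and its $q$-th moment is uniformly bounded. For centered real summands, the Fuk-Nagaev inequality [Nagaev, 1979] states that
$$\mathbb P(|\Sigma_M|>x)\le C_qMx^{-q}\,\mathbb E|X|^q+2\exp\{-c_qx^2/(M\,\mathbb EX^2)\}.$$
Applied to each coordinate with $x=M/\sqrt d$, it gives $\varepsilon_M=O(M^{1-q})=O(M^{-a})$.

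Conversely, suppose that $\varepsilon_M=O(M^{-a})$ with $a>s-1$. Choose $M_0$ such that $\varepsilon_M\le1/8$ for $M\ge M_0$, and let primes denote independent copies. Lévy's inequality for symmetric summands [Ledoux and Talagrand, 1991, Proposition 2.3] gives
$$\mathbb P\Big(\max_{m\le M}|X_m-X'_m|>2M\Big)\le2\,\mathbb P(|\Sigma_M-\Sigma'_M|>2M)\le4\varepsilon_M.$$
By independence, $\mathbb P(|X-X'|>2M)\le8\varepsilon_M/M$ for $M\ge M_0$. Since $X_{M_0+1}=\Sigma_{M_0+1}-\Sigma_{M_0}$, we also have $\mathbb P(|X'|\le2M_0+1)\ge1/2$. Consequently
$$\mathbb P(|X|>2M+2M_0+1)\le16\,\varepsilon_M/M=O(M^{-a-1}),$$
uniformly in $(\theta,\vartheta)$. As $a+1>s$ and $\nabla_\vartheta D$ is bounded, this gives $V_s<\infty$, contradicting (i).
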